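# The Cost of Accurate Local Fits: Worst-Case Limits of Generalized Gaussian Mixture Processes with Overlapping Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Gaussian Mixture Process (GGMP) fits a $K$-component mixture to the $T$ samples at each of $N$ inputs, aligns the components, and smooths their means. Its consistency theorem assumes a fixed separation between components. We study the worst case without that assumption, for univariate equal-weight mixtures with bounded parameters, fixed $K$, and equispaced inputs. With known variances and $K\ge3$, every local fitting rule with density error $O(T^{-1/2})$ leads to predictive total variation error $\Omega(T^{-1/K})$ for all $N\ge T$, even under oracle alignment. With fitted variances and $K\ge2$, the lower bound is $\Omega(T^{-1/(2K)})$. For known variances and large $N$ we determine the trade-off up to constants: if the local density error is at most $\eta$, between the orders $T^{-1/2}$ and $T^{-K/(3K-2)}$, the best predictive error has order $T^{-1}\eta^{-2+2/K}$. The optimal rule deliberately degrades the local fit, using a Lipschitz approximation to the roots of a real-rooted polynomial.

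## 1 Introduction

When each input carries many samples, one can fit a mixture at every input and regress the fitted parameters on the input. The GGMP (Anonymous, 2026) does this with one Gaussian process (GP) per component. Its error bound is linear in the local parameter error and requires separated components. One might hope that separation matters only for recovering labels, since a mixture density can be estimated at rate $T^{-1/2}$ however much its components overlap.

We show that the loss persists when every label is correct. Suppose the variances are known. An accurate fit reproduces the second moment of the data, so its vector of means lies near a sphere. When components overlap, its position on that sphere is necessarily noisy. Smoothing moves the vector inside the sphere, and the predicted density has too little variance. Additional inputs do not restore it.

Our contributions concern bounded, univariate, equal-weight mixtures.

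- **A lower bound for the full pipeline.** For $N\ge T$, root-$T$ accurate local fits force worst-case error $\Omega(T^{-1/K})$ with known variances ($K\ge3$), and $\Omega(T^{-1/(2K)})$ with fitted variances ($K\ge2$). The alignment, shared weights, and bounded GP hyperparameters are arbitrary (Theorem 3.1).
- **A matching construction for known variances.** We find the best large-$N$ error at each local accuracy between the orders $T^{-1/2}$ and $T^{-K/(3K-2)}$ (Corollary 3.4). Changing only the local fit improves $T^{-1/K}$ to $T^{-K/(3K-2)}$, which is faster than $T^{-1/3}$ for every $K$.
- **A bound with no accuracy assumption.** For known variances and $K\ge3$, the minimax rate for averaging two local fits is also $T^{-K/(3K-2)}$. This is polynomially worse than using one fit alone (Theorem 3.5).

## 2 Related Work

Mixture parameters are hard to estimate near collisions (Ho & Nguyen, 2016; Heinrich & Kahn, 2018; Wu & Yang, 2020), and recent work quantifies the dependence on separation (Nguyen et al., 2026; arXiv:2612.46005). In those results the density remains easy to estimate. We use their device of shrinking moment-matched mixtures, and show that smoothing converts parameter fluctuation into density error. The variance bound is a Cramér–Rao argument of the kind studied by Derumigny & Schmidt-Hieber (2023). That averaging quantiles reduces variance is known (Lichtendahl et al., 2013).

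Parameter averaging is also studied in distributed estimation. Shamir et al. (2014) show that it can fail to improve on one empirical risk minimizer. Liu & Ihler (2014) relate aggregation loss to statistical curvature. Zhang & Chen (2022) give a root-$n$ aggregator for a fixed mixture and an example of barycenter distortion. Closest in spirit, Banerjee et al. (2019) show that averaged isotonic estimators have worse maximal risk than the full-sample estimator. Those results concern particular local estimators. Ours quantify over local rules and show a polynomial loss relative to a single subsample.

Our construction uses the connectedness of Vandermonde varieties (Arnold, 1986; Givental, 1987; Kostov, 1989). Reparametrizing semialgebraic maps to bound their derivatives goes back to Yomdin (1987) and Gromov (1987); see also Ohmoto & Shiota (2017). We prove the version we need directly.

## 3 Approach

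### 3.1 Models, local rules, and the pipeline

For $z=(m,\beta)$ write $p_z=K^{-1}\sum_k\mathcal N(m_k,1+\beta_k)$. We consider two families, each with $R$ parameters.

- The *location family* has $\beta=0$, $K\ge3$, and $R=K$. Here we also write $p_m$.
- The *location–scale family* has free $\beta$, $K\ge2$, and $R=2K$. The univariate implementation of Anonymous (2026) fits this family.

Let $\mathcal Z$ consist of the parameters in the family with $|m_k|\le2$ and $|\beta_k|\le1/2$. At each $x_n=n/N$ we independently draw $T$ samples from $p^*(\cdot\mid x_n)=p_{z(x_n)}$, where $z(x)=(\mu(x),\beta)\in\mathcal Z$. Let $\mathcal P$ be the class of location truths on $[0,1]$ with $C^2$ means and $|\mu_k''|\le L$. We fix $L\ge24$ and $B\ge3\sqrt K$. Unless stated otherwise, positive constants depend only on $K,B,L$.

A *local rule* is a measurable map from the samples at one input to a parameter $\hat z$ in the family, with means in $[-B,B]$ and variances $s_k^2\in[1/B,B]$. It is *$\eta$-accurate* if
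$$\sup_{z\in\mathcal Z}\mathbb E_z D_{\rm TV}(p_{\hat z},p_z)^2\le\eta^2 .$$
The minimum-distance rule is $CT^{-1/2}$-accurate (Appendix B.1). We write $U$ for the sorted vector of fitted means and
$$V(z)=\mathbb E_z\|U-\mathbb E_zU\|^2 .$$

A *GGMP* applies one local rule at every input and permutes the components of each fit. It then regresses the aligned means $m_{nk}$ on $x_n$, using Matérn-$3/2$ GPs with noise variances $s_{nk}^2$. Amplitudes and length scales lie in $[1/B,B]$, and constant prior means lie in $[-B,B]$. With posterior means $\hat\mu_k$ and variances $\nu_k$, it predicts
$$\hat q(\cdot\mid x)=\sum_kw_k\,\mathcal N\big(\hat\mu_k(x),\ \bar s_k^2+\nu_k(x)\big),\qquad \bar s_k^2=\frac1N\sum_ns_{nk}^2 .$$
The permutations, hyperparameters, and weights may depend on all the data and on the truth. A *plain* GGMP uses sorting, deterministic hyperparameters, and equal weights. The risk is
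$$\mathcal R(\hat q,p^*)=\sup_{x\in[0,1]}\mathbb E\,D_{\rm TV}\big(\hat q(\cdot\mid x),p^*(\cdot\mid x)\big).$$

### 3.2 A lower bound for every alignment

**Theorem 3.1 (Smoothing turns fluctuation into bias).** *In either family there are constants $A,c,C,\delta_0$ with the following property. Take an $\eta$-accurate local rule and $0<\delta\le\delta_0$ with $\delta^R\ge A\eta$. There is a truth with constant variances, $C^2$ means, and separation of order $\delta$ such that, for all $N\ge4$, every GGMP built on the rule satisfies*
$$\mathcal R(\hat q,p^*)\ \ge\ \frac{c\,\delta^2}{1+T\delta^{2R}}-C\big(\eta+N^{-2/3}+\delta^4\big).\tag{1}$$
*In the location family the term $\delta^4$ is absent and $p^*\in\mathcal P$. For GGMPs with equal predictive weights, the truth can be taken constant in $x$.*

If $\eta\asymp T^{-1/2}$, choosing $\delta^R=A\eta$ gives $\mathcal R=\Omega(T^{-1/R})$ uniformly over $N\ge T$. The variance inflation of Anonymous (2026) changes the prediction by $O(1/T)$, so it does not affect this conclusion.

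Exact alignment does not prevent the loss. In the location family take the minimum-distance rule, $N=T$, and $\delta=T^{-\alpha}$ with $1/(4K-4)<\alpha<1/(2K)$. With probability tending to one, all parameter errors are $O((\log T/T)^{1/(2K)})=o(\delta)$, by Appendix B.1. The exact-recovery condition in Theorem 3.3 of Anonymous (2026) then holds. Yet (1) gives risk $\Omega(T^{-1+(2K-2)\alpha})$, while copying the nearest local fit has risk $O(T^{-1/2})$.

### 3.3 Matching guarantees for known variances

The next bound needs no separation and is quadratic in the parameter error.

**Theorem 3.2 (Second-order error bound).** *In the location family, let $p^*\in\mathcal P$. A plain GGMP built on an $\eta$-accurate rule satisfies*
$$\mathbb E\,D_{\rm TV}\big(\hat q(\cdot\mid x),p^*(\cdot\mid x)\big)\le\eta+CV(z(x))+CT^2N^{-1/3}.$$
*Moreover, $V(z)\le C\min\{\eta^{2/K},\eta^2\Delta^{2-2K}\}$, where $\Delta$ is the smallest gap between the means of $z$.*

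Thus, as $N\to\infty$, the plain GGMP has worst-case risk of exact order $T^{-1/K}$ for every root-$T$ accurate rule. To do better, a rule must give up accuracy for stability.

**Theorem 3.3 (A stabilized local rule).** *In the location family, for every $\eta\in[T^{-1/2},1]$ there is a $C\eta$-accurate rule with $\sup_{z\in\mathcal Z}V(z)\le CT^{-1}\eta^{-2+2/K}$.*

**Corollary 3.4 (The exact trade-off).** *In the location family, let $CT^{-1/2}\le\eta\le cT^{-K/(3K-2)}$ and $N\ge T^8$. With the infimum taken over GGMPs built on $\eta$-accurate rules,*
$$\inf_{\hat q}\sup_{p^*\in\mathcal P}\mathcal R(\hat q,p^*)\ \asymp\ T^{-1}\eta^{-2+2/K}.$$
*The lower bound holds for $N\ge T$.*

*Proof.* In this range $T^{-1}\eta^{-2+2/K}$ exceeds a large multiple of $\eta$. For the lower bound use (1) with $\delta^K=A\eta$ and $N^{-2/3}\le\eta$. For the upper bound use Theorem 3.3 at accuracy parameter $\eta/C$, then Theorem 3.2 with $T^2N^{-1/3}\le\eta$. □

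### 3.4 Arbitrary local rules and variance correction

A rule might abandon local accuracy in order to cancel the bias. For a fixed number of inputs this does not improve the exponent.

**Theorem 3.5 (Averaging arbitrary local fits).** *In the location family, let $N\ge2$ and let the truth be constant in $x$. Put $\bar U=N^{-1}\sum_nU_n$ and $\rho^2=\sup_{z\in\mathcal Z}\mathbb E_zD_{\rm TV}(p_{\bar U},p_z)^2$. Every local rule has*
$$\rho\ge c(NT)^{-K/(3K-2)},$$
*and one rule has $\rho\le CT^{-K/(3K-2)}$ for all $N$.*

Another repair adds the variance of the aligned means back to each component. This restores the second moment, but the fourth remains wrong. We state the result for the limit $N=\infty$.

**Proposition 3.6 (Variance correction).** *In the location family, fix $K\ge5$ and $A'>0$. For large $T$, every $A'T^{-1/2}$-accurate rule satisfies*
$$\sup_{z\in\mathcal Z}D_{\rm TV}\Big(\frac1K\sum_k\mathcal N\big(\mathbb E_zU_k,\,1+\operatorname{Var}_zU_k\big),\ p_z\Big)\ge cT^{-2/K},$$
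*where $c$ may also depend on $A'$.*

## 4 Discussion and conclusion

Separation protects the smoothing stage of the GGMP as well as its alignment stage. Our results are compatible with its consistency theorem, because the hard examples have separation tending to zero. The obstruction comes from fitting before pooling. The minimum-distance rule applied to raw samples from a slowly shrinking window is consistent as $N\to\infty$, even with $T=1$.

The bounds are worst-case, and their constants depend on $K$. They do not predict performance on a particular dataset. We do not show that any particular EM implementation is $\eta$-accurate, and we make no efficiency claim for the stabilized rule. For fitted variances we prove only a lower bound. In that family, the example for unequal predictive weights has derivatives that grow as $\delta\to0$. The sharp exponent for fitted variances remains open, as does the best large-$N$ rate when local accuracy is unconstrained.

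## A Gaussian process regression: background

The reproducing kernel Hilbert space $\mathcal H$ of the kernel $\kappa$ is the Sobolev space $H^2[0,1]$ (Wendland, 2005). The norms are equivalent uniformly over our hyperparameter box. Hence $\|1\|_{\mathcal H}\le C$, and each $f\in\mathcal H$ is $C\|f\|_{\mathcal H}$-Lipschitz.

For targets $m_n$, noise variances $s_n^2$, and prior mean $b$, the posterior mean $\hat\mu(x)=b+\sum_n\lambda_n(x)(m_n-b)$ minimizes
$$\sum_n(m_n-f(x_n))^2/s_n^2+\|f-b\|_{\mathcal H}^2.\tag{2}$$
The weights $\lambda(x)$ minimize $\|\kappa(x,\cdot)-\sum_n\lambda_n\kappa(x_n,\cdot)\|_{\mathcal H}^2+\sum_n\lambda_n^2s_n^2$, with minimum $\nu(x)$. Comparing with equal weights on the $\lceil N^{2/3}\rceil$ nearest inputs, as in Corollary B.4 of Anonymous (2026), gives
$$\nu(x)\le CN^{-2/3},\qquad\Big|f(x)-\sum_n\lambda_nf(x_n)\Big|\le\|f\|_{\mathcal H}\sqrt{\nu(x)},\qquad\sum_n\lambda_n^2s_n^2\le\nu(x).\tag{3}$$

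## B Proofs and theoretical results

### B.1 Moments and total variation

Define $h_j$ by $e^{mt+\beta t^2/2}=\sum_jh_j(m,\beta)t^j/j!$, and set
$$\Phi_j(z)=\frac1K\sum_kh_j(m_k,\beta_k),\qquad\Phi=(\Phi_1,\dots,\Phi_R):\mathbb R^R\to\mathbb R^R .$$
Then $\Phi_j(z)=\int\mathrm{He}_j\,p_z$, where $\mathrm{He}_j$ is the Hermite polynomial. In the location family $\Phi_j(m)=K^{-1}\sum_km_k^j$. The dilation $\delta\cdot z=(\delta m,\delta^2\beta)$ multiplies $\Phi_j$ by $\delta^j$. Put $|z|_*=\max_k\max\{|m_k|,|\beta_k|^{1/2}\}$, and let $\varphi$ be the standard normal density.

We use four known facts.

- **(F1)** A nonzero linear combination of $n$ Gaussian densities changes sign at most $2(n-1)$ times (Kalai et al., 2010). Coinciding variances are covered because sign changes survive small perturbations.
- **(F2)** Distinct Gaussian densities multiplied by nonzero polynomials are linearly independent, as their growth at $+\infty$ shows.
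- **(F3)** If two monic degree-$K$ polynomials have bounded coefficients differing by at most $d$, their roots can be matched within $Cd^{1/K}$ (Ostrowski, 1973).
- **(F4)** For $j\le K$, every nonempty set $\{m_1\le\dots\le m_K:\ \sum_km_k^i=c_i,\ 1\le i\le j\}$ is connected (Arnold, 1986; Givental, 1987; Kostov, 1989).

The *minimum-distance rule* chooses $\hat z\in\mathcal Z$ whose distribution function is uniformly closest to the empirical one, $F_T$. By (F1), $D:=D_{\rm TV}(p_{\hat z},p_z)\le(8K-4)\|F_T-F_z\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb P_z(D>t)\le2e^{-cTt^2}.\tag{4}$$

**Lemma B.1.** *Let means range over a bounded set and variances over a compact subset of $(0,\infty)$. Constants may depend on these ranges.*

*(a) Mixtures $p,q$ with $K$ components satisfy $|\int y^j(p-q)|\le C_jD_{\rm TV}(p,q)$.*

*(b) In the location family, let $m,m'$ be sorted, let $d=\|\Phi(m)-\Phi(m')\|$, and let $\Delta$ be the smallest gap of $m$. Then $D_{\rm TV}(p_m,p_{m'})\le Cd$ and $\|m-m'\|\le C\min\{d^{1/K},d\Delta^{1-K}\}$.*

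*(c) Suppose the means of $z\in\mathcal Z$ have gaps at least $1/K$. If $q$ has $K$ components with weights $w$, then $\|w-\mathbf 1/K\|_1\le CD_{\rm TV}(q,p_z)$. Here the means of $q$ need not be bounded.*

*Proof.* (a) Write $F(t)=\int e^{ty}(p-q)=\sum_{i\le2K}c_ie^{\alpha_it+v_it^2/2}$. Each $F^{(l)}(0)$ is a polynomial $f_l(c,\alpha,v)$. By Hilbert's basis theorem, $f_{J+1}=\sum_{l\le J}g_lf_l$ for some $J\ge j$ and polynomials $g_l$.

The translate $F(t+\cdot)$ has the same form, with parameters $(c_ie^{\alpha_it+v_it^2/2},\alpha_i+v_it,v_i)$. Thus $F$ solves a monic linear differential equation of order $J+1$, with coefficients entire in $t$ and continuous in the parameters.

Suppose $\max_{l\le J}|F^{(l)}(0)|/D_{\rm TV}(p,q)$ is unbounded. Divide $F$ by this maximum, and pass to a subsequence along which the parameters and initial data converge. The limit is a nonzero entire function. It vanishes on the imaginary axis because $|F(it)|\le2D_{\rm TV}(p,q)$, a contradiction.

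(b) By Newton's identities, the coefficients of $P_m(\zeta)=\prod_k(\zeta-m_k)$ and $P_{m'}$ differ by at most $Cd$. On a fixed large circle,
$$p_m(y)=\frac1{2\pi iK}\oint\varphi(y-\zeta)\frac{P_m'(\zeta)}{P_m(\zeta)}\,d\zeta ,$$
which gives the first bound. Sorting is an optimal matching on the line, so (F3) gives $\|m-m'\|\le Cd^{1/K}$. If $Cd^{1/K}\le\Delta/2$, then $|m_k'-m_k|(\Delta/2)^{K-1}\le|P_m(m_k')|\le Cd$. Otherwise $d^{1/K}\le Cd\Delta^{1-K}$ already.

(c) Along a sequence violating the claim, $D_{\rm TV}(q,p_z)\to0$, and we may assume that $z$ converges. The limit has $K$ distinct components. By (F2), no weight of $q$ can vanish and no mean can escape to infinity, so after relabeling its parameters converge to those of the limit. By (F2) again, the derivative of the mixture in its weights, means, and variances is injective there. Taylor's theorem now bounds $D_{\rm TV}(q,p_z)$ below by a constant times the parameter distance, a contradiction. □

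### B.2 Accurate rules must fluctuate

**Lemma B.2.** *In either family there are a smooth path $(z_u)_{u\in[0,1]}$ with strictly increasing means and constants $A,c,C,\delta_0$ with the following property. If a rule on $n$ samples is $\eta$-accurate, $0<\delta\le\delta_0$, and $\delta^R\ge A\eta$, then some $z=\delta\cdot z_u$ satisfies*
$$V(z)\ge\frac{c\delta^2}{1+n\delta^{2R}},\qquad\mathbb E_z|\hat z|_*^{2R}\le C\delta^{2R}.$$
*The moments $\Phi_1,\dots,\Phi_{R-1}$ are constant along the path. In the location family $z_0$ may be any strictly increasing vector, with constants depending on that choice.*

*Proof.* **Step 1 ($\Phi$ is proper).** We claim that $\Phi(z)=0$ forces $z=0$. In the location family this follows from $\Phi_2=0$. Otherwise dilate $z$ so that all variances are positive. Then $p_z-\varphi$ is orthogonal to the polynomials of degree at most $2K$, and by (F1) it has at most $2K$ sign changes. Testing against a polynomial with those sign changes shows that $p_z=\varphi$, so $z=0$ by (F2). Homogeneity and compactness give
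$$|z|_*\le C\max_{j\le R}|\Phi_j(z)|^{1/j}.\tag{5}$$

**Step 2 (changing the last moment moves the means).** Call $z$ *good* if its means are distinct, $D\Phi(z)$ is invertible, and $D\Phi(z)^{-1}e_R$ has a nonzero mean part. Here $e_R$ is the last basis vector.

Every point with $\beta=0$ and distinct means is good. In the location family $D\Phi$ is a rescaled Vandermonde matrix. In the location–scale family it sends $(\dot m,\dot\beta)$ to the numbers
$$\frac1K\sum_k\Big(\dot m_kP'(m_k)+\tfrac12\dot\beta_kP''(m_k)\Big),\qquad P=y,\dots,y^{2K}.$$
Hermite interpolation shows that this map is invertible. If $\dot m=0$ and the first $2K-1$ numbers vanish, then $\sum_k\dot\beta_kQ(m_k)=0$ whenever $\deg Q\le2K-3$. Since $2K-3\ge K-1$, this forces $\dot\beta=0$.

The bad points therefore lie in the zero set of a nonzero polynomial, and their image under $\Phi$ is null. The image of $\Phi$ has interior, so we can choose $z_0$ whose entire fiber is good. In the location family any vector with distinct means works, because its fiber consists of its permutations.

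By (5) and the inverse function theorem, $\Phi^{-1}(\Phi(z_0)+ue_R)$ consists of finitely many smooth branches for small $u$. Each has nonzero mean velocity at $u=0$. Hence, for a small $u_1>0$, no mean vector in the fiber at $u_1$ occurs in the fiber at $0$.

Let $z_u$ be the branch through $z_0$, with $[0,u_1]$ rescaled to $[0,1]$. Fibers are invariant under relabeling, so we may take its means increasing. By this invariance and properness, there is $\gamma>0$ such that
$$\|\Phi(z)-\Phi(z_0)\|\le\gamma,\quad\|\Phi(z')-\Phi(z_1)\|\le\gamma\quad\Longrightarrow\quad\|\operatorname{sort}m-\operatorname{sort}m'\|\ge\gamma.\tag{6}$$

**Step 3 (the path carries little information).** Choose $\delta_0\le1/2$ so that $P_u=p_{\delta\cdot z_u}$ has means in $[-1,1]$ and variances in $[0.9,1.1]$. The $j$th Taylor coefficient of $\partial_uP_u$ in $\delta$ is $\partial_u\Phi_j(z_u)\,\mathrm{He}_j\varphi/j!$, which vanishes for $j<R$. Taylor's theorem gives $|\partial_uP_u(y)|\le C\delta^Re^{-y^2/3}$, while $P_u(y)\ge ce^{-0.6y^2}$. The Fisher information of $n$ samples is therefore at most $Cn\delta^{2R}$.

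Put $V_*=\sup_uV(\delta\cdot z_u)$. The derivative of $\mathbb E_uU$ is the covariance of $U$ with the score, so Cauchy–Schwarz gives
$$\|\mathbb E_1U-\mathbb E_0U\|\le C\delta^R\sqrt{nV_*}.\tag{7}$$

**Step 4 (conclusion).** Let $D=D_{\rm TV}(p_{\hat z},P_u)$. Each of the events $D\le2\eta$ and $\|U-\mathbb E_uU\|\le2\sqrt{V_*}$ has probability at least $3/4$, so they intersect. On the first, Lemma B.1(a) gives
$$\|\Phi(\delta^{-1}\cdot\hat z)-\Phi(z_u)\|\le C\eta/\delta^R\le\gamma$$
for $A$ large. Apply (6) to one outcome in the intersection at each endpoint. This gives $\|\mathbb E_1U-\mathbb E_0U\|\ge\gamma\delta-4\sqrt{V_*}$. With (7),
$$\sqrt{V_*}\ge\frac{\gamma\delta}{4+C\sqrt n\,\delta^R}.$$
Choose $u$ attaining at least $V_*/2$. Finally, (5) and Lemma B.1(a) give $|\hat z|_*^R\le C(\delta^R+D)$, which proves the moment bound. □

### B.3 The lower bound: proof of Theorem 3.1

Take $z=(a,\beta)$ from Lemma B.2 with $n=T$. Give the truth variances $1+\beta_k$ and means
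$$\mu_k(x)=a_k+\frac kK\Big(\frac{(x-1+\ell)_+}{\ell}\Big)^3 ,$$
where $\ell=1/2$ in the location family and $\ell=\delta^4$ otherwise. Its separation has order $\delta$, and in the first case $|\mu_k''|\le24$. The added term is used only in Step 1, so it can be omitted for equal predictive weights. Write $\mathcal R=\mathcal R(\hat q,p^*)$.

**Step 1 (reduction to equal weights).** Lemma B.1(c) at $x=1$ gives $\mathbb E\|w-\mathbf 1/K\|_1\le C\mathcal R$. Replacing $w$ by equal weights therefore multiplies the risk by at most a constant. We assume equal weights from now on.

**Step 2 (a GP loses second moment).** Fix the data, alignment, hyperparameters, and one component. Put $\omega_n=s_n^{-2}$. Differentiating (2) in the direction $\hat\mu$ gives
$$\sum_n\omega_n\big(m_n-\hat\mu(x_n)\big)\hat\mu(x_n)=\langle\hat\mu-b,\hat\mu\rangle_{\mathcal H}\ge-\tfrac14\|b\|_{\mathcal H}^2\ge-C.$$
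Let $t_n$ be $\hat\mu(x_n)$ clipped to $[-B,B]$, and put $r_n=m_n-t_n$. The concave function $t\mapsto(m_n-t)t$ peaks inside $[-B,B]$, so $\sum_n\omega_nr_nt_n\ge-C$ as well. Now
$$m_n^2-t_n^2=\omega_n(r_n^2+2r_nt_n)+(1-\omega_n)r_n(m_n+t_n).$$
The last term is at most $C|s_n^2-1||r_n|$ in absolute value. Since $\omega_n\ge1/B$, Young's inequality gives
$$\sum_n(m_n^2-t_n^2)\ge c\sum_nr_n^2-C\sum_n(s_n^2-1)^2-C.\tag{8}$$

**Step 3 (no alignment removes the residuals).** Comparison with $f=b$ in (2) gives $\|\hat\mu-b\|_{\mathcal H}^2\le CN$. Hence $|t_{n+1}-t_n|\le CN^{-1/2}$. Restore the component index. Sorting does not increase Euclidean distances, so for every alignment
$$\sum_{n<N}\|U_{n+1}-U_n\|^2\le\sum_{n<N}\sum_k(m_{n+1,k}-m_{nk})^2\le6\sum_{n,k}r_{nk}^2+C.$$
At least $N/8$ adjacent pairs lie in $[0,1-\ell]$. For each such pair the fits are independent and identically distributed, so $\mathbb E\|U_{n+1}-U_n\|^2=2V(z)$.

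In the location family $s_{nk}^2=1$. Otherwise Lemma B.2 gives $\mathbb E(s_{nk}^2-1)^2\le C\delta^4$ on $[0,1-\ell]$, and at most $\delta^4N+1$ inputs lie outside that interval. Thus (8) yields
$$\mathbb E\,\frac1{NK}\sum_{n,k}(m_{nk}^2-t_{nk}^2)\ge cV(z)-C(N^{-1}+\delta^4),\tag{9}$$
without $\delta^4$ in the location family.

**Step 4 (the loss is visible in total variation).** Write $M(p)=\int y^2p$. Let $\hat p_n$ be the local fit, let $p_n^*=p^*(\cdot\mid x_n)$, and let $\tilde q_n$ be $\hat q(\cdot\mid x_n)$ with its means clipped. The local variances cancel against their averages $\bar s_k^2$, leaving
$$\frac1N\sum_n\big(M(\hat p_n)-M(\tilde q_n)\big)=\frac1{NK}\sum_{n,k}\big(m_{nk}^2-t_{nk}^2-\nu_k(x_n)\big).\tag{10}$$
Lemma B.1(a) gives $\mathbb E|M(\hat p_n)-M(p_n^*)|\le C\eta$. Also,
$$M(p_n^*)-M(\tilde q_n)\le CD_{\rm TV}\big(\hat q(\cdot\mid x_n),p_n^*\big).$$
If no mean is clipped, this is Lemma B.1(a). Otherwise $M(\tilde q_n)\ge B^2/K\ge9>M(p_n^*)$.

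The expectation of (10) is therefore at most $C(\eta+\mathcal R)$. Combining this with (3), (9), and Lemma B.2 proves (1). □

### B.4 The upper bound: proof of Theorem 3.2

Let $\bar u(x)=\mathbb E_{z(x)}U$. Differentiating the product density twice shows that $\|\bar u_k\|_{C^2}\le CT^2$. The smoother weights are deterministic and the local fits are independent, so (3) gives
$$\mathbb E|\hat\mu_k(x)-\bar u_k(x)|\le CT^2N^{-1/3}.$$
Together with the bound on $\nu_k$, this gives $\mathbb E\,D_{\rm TV}(\hat q(\cdot\mid x),p_{\bar u(x)})\le CT^2N^{-1/3}$.

For any bounded random vector $W$, expand $p_W$ to second order about $\mathbb EW$. The linear term has mean zero and $\varphi''$ is integrable, so
$$D_{\rm TV}(p_{\mathbb EW},p)\le\mathbb E\,D_{\rm TV}(p_W,p)+C\,\mathbb E\|W-\mathbb EW\|^2\tag{11}$$
for every density $p$. Taking $W=U$ proves the first claim. For the second, bound $V(z)$ by $\mathbb E_z\|U-\operatorname{sort}m\|^2$ and apply Lemma B.1(a,b) and Jensen's inequality. □

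### B.5 The stabilized rule: proof of Theorem 3.3

We first extend the map from moments to means to all of $\mathbb R^K$. We then reparametrize it to remove its steep parts. We use three standard properties of semialgebraic maps (Bochnak et al., 1998): closure under first-order definitions, existence of semialgebraic selections, and a uniform bound on the number of monotone $C^1$ pieces in a family of curves.

**Lemma B.3.** *In the location family there is a semialgebraic retraction $r:\mathbb R^K\to\Phi(\mathbb R^K)$ that is Lipschitz on bounded sets.*

*Proof.* We construct retractions $r_j$ of $\mathbb R^j$ onto $\mathcal M_j=(\Phi_1,\dots,\Phi_j)(\mathbb R^K)$, starting from $r_2(y)=(y_1,\max\{y_2,y_1^2\})$.

Let $j\ge3$ and $y\in\mathcal M_{j-1}$. The set $F_y$ of sorted vectors with first $j-1$ moments $y$ is compact, and connected by (F4). So $\Phi_j(F_y)$ is an interval $[\phi_-(y),\phi_+(y)]$. Define $r_j$ by applying $r_{j-1}$ to the first $j-1$ coordinates and clipping the last coordinate to the resulting interval. It suffices to show that $\phi_+$ is Lipschitz on bounded sets, since the proof for $\phi_-$ is identical.

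**Step 1 (continuity).** Fibers are bounded over bounded sets, because $\Phi_2$ is prescribed. Hence $\phi_+$ is upper semicontinuous, and it is continuous wherever $F_y$ is a single point.

Otherwise $F_y$ has no isolated points. In any nonempty relatively open subset, choose $m$ with the largest number $i$ of distinct coordinates. Nearby points of $F_y$ then have the same multiplicities. If $i\le j-1$, the Jacobian of $(\Phi_1,\dots,\Phi_i)$ in the $i$ distinct values is nonsingular, which would make $m$ isolated.

Points with at least $j$ distinct coordinates are therefore dense in $F_y$. At these points $(\Phi_1,\dots,\Phi_{j-1})$ is a submersion, so all nearby fibers contain nearby points. This proves lower semicontinuity.

**Step 2 (bounded slope).** For $y,y'$ in a bounded part of $\mathcal M_{j-1}$, the path $y(t)=r_{j-1}((1-t)y+ty')$ has speed at most $C\|y-y'\|$. Select a semialgebraic maximizer $m(t)\in F_{y(t)}$ of $\Phi_j$. It is $C^1$ off a finite set.

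The vector $m(t)$ has at most $j-1$ distinct coordinates. Otherwise $(\Phi_1,\dots,\Phi_j)$ would be a submersion there, and $\Phi_j$ could be increased within the fiber. Hence a monic polynomial $Q_t$ of degree $j-1$, with bounded coefficients, vanishes at all its coordinates.

The identity $\sum_kQ_t(m_k)\dot m_k=0$ expresses $\frac{d}{dt}\Phi_j(m(t))$ as a bounded linear combination of the coordinates of $\dot y(t)$. With Step 1, integration gives $|\phi_+(y)-\phi_+(y')|\le C\|y-y'\|$. □

Let $f(y)$ be the sorted vector with $\Phi(f(y))=r(y)$. This map is semialgebraic, and it is $1/K$-Hölder on bounded sets by Lemma B.1(b).

**Lemma B.4.** *Fix a box in $\mathbb R^K$. For every $\eta\in(0,1]$ there is a $C\eta^{1/K-1}$-Lipschitz map $g$ on the box such that each $g(y)$ equals $f(y')$ for some $y'$ with $\|y'-y\|_\infty\le\eta$.*

*Proof.* Put $\omega=\eta^{1/K}$ and use the $\ell_1$ norm on values.

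**Step 1 (a stable reparametrization of curves).** Let $\gamma:[0,1]\to\mathbb R^K$ be continuous, with diameter at most $C\omega$ and at most $J$ monotone pieces in each coordinate. Let $v_k(t)$ be the variation of $\gamma_k$ on $[0,t]$, and define
$$G(t)=t+\omega^{-1}\sum_kv_k(t),\qquad(S\gamma)(s)=\gamma\big(G^{-1}(sG(1))\big).$$
The curve $S\gamma$ has the same image and endpoints as $\gamma$. Since $\|\gamma(t)-\gamma(t')\|\le\omega|G(t)-G(t')|$, its Lipschitz constant is at most $\omega G(1)\le(1+CJK)\omega$.

Let $\tilde\gamma$ be another such curve, at uniform distance $e$ from $\gamma$. Each variation is a maximum over partitions into $J$ intervals, so $\|G-\tilde G\|_\infty\le2JKe/\omega$. For $t=G^{-1}(sG(1))$ and $\tilde t=\tilde G^{-1}(s\tilde G(1))$, it follows that $|G(t)-G(\tilde t)|\le4JKe/\omega$. Therefore
$$\|S\gamma-S\tilde\gamma\|_\infty\le(4JK+1)\|\gamma-\tilde\gamma\|_\infty.\tag{12}$$

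**Step 2 (one coordinate at a time).** Cover the box by grid cubes $a+\eta[0,1]^K$. On each cube set $f_0(t)=f(a+\eta t)$. Obtain $f_j$ from $f_{j-1}$ by applying $S$ along every line in direction $j$. All values stay in the image of the cube under $f$, which has diameter at most $C\omega$.

Inductively, $f_{j-1}$ is semialgebraic jointly in $(t,a,\eta)$. Its restrictions to lines thus have at most $J_j$ monotone pieces, with $J_j$ depending only on $K$. Their variations are maxima over partitions of bounded size, so $f_j$ is again jointly semialgebraic.

By Step 1, $f_j$ is $C\omega$-Lipschitz in $t_j$. By (12), it is continuous and remains $C\omega$-Lipschitz in $t_1,\dots,t_{j-1}$. Hence $f_K$ is $C\omega$-Lipschitz.

**Step 3 (gluing).** The constructions on adjacent cubes agree on their common face at every stage. If direction $j$ is parallel to the face, $S$ acts on identical curves. If it is perpendicular, $S$ preserves the endpoints. Thus $g(a+\eta t)=f_K(t)$ is well defined and $C\omega/\eta$-Lipschitz on the box. □

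*Proof of Theorem 3.3.* Apply Lemma B.4 to a box containing $\Phi(\mathcal Z)$. Let $\hat m$ be the minimum-distance fit, with error $D$, and output $U=g(\Phi(\hat m))$. This vector is sorted. The formula for $r_2$ gives $\Phi_2(U)\le9$, so $|U_k|\le3\sqrt K\le B$.

Since $r$ is Lipschitz and fixes $\Phi(\hat m)$, we have $\|\Phi(U)-\Phi(\hat m)\|\le C\eta$. Lemma B.1(a,b) now gives
$$D_{\rm TV}(p_U,p_z)\le C\eta+D,\qquad\|U-g(\Phi(z))\|\le C\eta^{1/K-1}D.\tag{13}$$
By (4), $\mathbb ED^2\le C/T$. Both claims follow. □

### B.6 Arbitrary rules: proof of Theorem 3.5

Fix a truth $m$. Let $\xi_n=U_n-\mathbb EU_n$, with covariance $\Sigma$. Lemma B.1(a) gives
$$\mathbb E\big(\|\bar U\|^2-\|m\|^2\big)^2\le C\rho^2 .$$
The variable $\|\bar U\|^2$ is a sum of functions of single fits plus $Z=N^{-2}\sum_{n\ne n'}\langle\xi_n,\xi_{n'}\rangle$. The term $Z$ is orthogonal to every function of a single fit, including constants. Hence
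$$C\rho^2\ge\mathbb EZ^2=\frac{2(N-1)}{N^3}\|\Sigma\|_F^2\ge\frac1K\Big(\frac{\operatorname{tr}\Sigma}N\Big)^2.$$
So $\mathbb E\|\bar U-\mathbb E\bar U\|^2\le C\rho$ at every truth.

Regard $\bar U$ as a $\rho$-accurate rule on $NT$ samples. We have $\rho>0$, since the sampling laws are mutually absolutely continuous. Take $\delta^K=A\rho$. If $\delta>\delta_0$, then $\rho\ge c$. Otherwise Lemma B.2 gives
$$\rho\,(1+NT\rho^2)\ge c\rho^{2/K}.$$
Since $K\ge3$, either $\rho\ge c$ or $\rho^{3-2/K}\ge c/(NT)$. This proves the lower bound.

For the upper bound use the stabilized rule, and apply (11) with $W$ uniform on $U_1,\dots,U_N$. By (13),
$$D_{\rm TV}(p_{\bar U},p_z)\le C\eta+\frac1N\sum_n\big(D_n+C\eta^{2/K-2}D_n^2\big).$$
By (4), the $L^2$ norm of the right side is at most $C(\eta+T^{-1}\eta^{2/K-2})$. Choose $\eta=T^{-K/(3K-2)}$. □

### B.7 Variance correction: proof of Proposition 3.6

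Suppose a sequence of rules with $T\to\infty$ has error $o(T^{-2/K})$. Apply Lemma B.2 with $\delta^K=AA'T^{-1/2}$, taking $z_0$ to be the zeros of the Chebyshev polynomial $\mathsf T_K$.

**Step 1 (the limiting fit).** At the selected truths, $U/\delta$ has total variance bounded below and moments of order $2K$ bounded above. By Lemma B.1(a), $\Phi_j(U/\delta)\to\Phi_j(z_0)$ in probability for $j<K$. Along a subsequence, $U/\delta$ converges in law, together with its moments up to order four, to a nonconstant vector $W$.

By Newton's identities, the coordinates of $W$ are the roots of $\mathsf T_K-a$ for a random real $a$. They are all real, so $|a|\le1$. Up to a fixed permutation,
$$W_k=\cos(\theta+2\pi k/K),\qquad\theta\in[0,\pi/K].$$
The permutation is fixed because these numbers are distinct for $0<\theta<\pi/K$.

**Step 2 (the fourth moment).** The fourth Hermite moment of the corrected mixture is $K^{-1}\sum_k\big(3(\mathbb EU_k^2)^2-2(\mathbb EU_k)^4\big)$. That of the truth is $3\delta^4/8$. Put $c_j=\mathbb Ee^{ij\theta}$. Since $K\ge5$, averaging over $k$ removes the frequencies $1$ to $4$. The difference of the two moments, divided by $\delta^4$, therefore tends to
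$$\tfrac38\big(1+|c_2|^2-2|c_1|^4\big).$$
Jensen's inequality gives $|c_2|\ge\mathbb E\cos2(\theta-\arg c_1)\ge2|c_1|^2-1$. The last quantity is nonnegative because $|c_1|\ge\cos(\pi/2K)$. The limit is thus at least $\tfrac34(1-|c_1|^2)^2$, which is positive because $\theta$ is nonconstant. Lemma B.1(a) gives error at least $c\delta^4\asymp T^{-2/K}$, a contradiction. □
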